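\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\calV}{\mathcal{V}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\at}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of Value Iteration for One-Sided Partially Observable
Pursuit-Evasion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a one-sided pursuit-evasion game, a pursuer searches a graph for an
invisible evader who sees all of his past moves. Hor\'ak and Bo\v{s}ansk\'y
showed that (1) the finite-horizon values of this game are piecewise linear
and convex in the pursuer's belief, (2) they obey a maximin recursion, and
(3) this recursion converges to the value of the discounted infinite-horizon
game. We give a short proof of all three statements. We define the
$\alpha$-vectors from the vertices of an explicit polytope, and check by one
induction that both players can enforce the resulting value. The only outside
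facts used are von Neumann's minimax theorem and the existence of an optimal
vertex in a linear program.
\end{abstract}

\section{Introduction}

A pursuer who does not know what his opponent can observe may prepare for the
worst and assume that she sees every move he has made. Hor\'ak and
Bo\v{s}ansk\'y~\cite{HB} modelled this situation as a zero-sum game on a finite
graph, with simultaneous moves and a discounted reward for capture. Their main
result is that value iteration over beliefs solves the game, and that each
iterate is the maximum of finitely many linear functions, called
$\alpha$-vectors.

We reprove this result for the same games and the same behavioral strategies.
Our Theorem~\ref{thm:finite} contains their Theorems~1--3, and our
Theorem~\ref{thm:infinite} contains their Theorem~4 and Proposition~1.

The simplification comes from the order of the argument. We do not start from
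the value of the game and investigate its structure. Instead we (1) write down
finite sets of vectors, so that the candidate value is piecewise linear, convex
and computable by definition (Section~\ref{sec:computing}), (2) obtain the
recursion from one chain of inequalities whose two ends also supply the moves
of the two players (Lemma~\ref{lem:chain} and Section~\ref{sec:strategies}),
and (3) reach the infinite horizon by truncation
(Section~\ref{sec:convergence}). Nothing about the value, not even its
existence, has to be known in advance.

\subsection{Related Work}

The proof in~\cite{HB} treats the shape of the value, the recursion and the
computation separately. The first uses the sequence form of the whole game
tree. The second cuts the tree after one round and shows that merging
isomorphic subtrees preserves the value. The third introduces a value function
for each one-step strategy. None of these arguments is needed here. We do keep
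the one-step linear program of~\cite[Section~3.1]{HB}: our polytope is a bounded
version of its feasible region.

The closest work is that of Hor\'ak, Bo\v{s}ansk\'y, Kova\v{r}\'ik and
Kiekintveld~\cite{HBKK}, which extends~\cite{HBP} and covers general one-sided
partially observable stochastic games. Their Sections~5--8 establish, in turn,
properties of the value, the decomposition of strategies, the Bellman equation,
and a linear program for it. Composing strategies from $\alpha$-vectors and
enumerating the vertices of that program (their Lemma~8.3) are both found
there, and so is the substance of our Lemma~\ref{lem:chain}. Our contribution
is to take this last step of their theory as the definition, which makes the
preliminary analysis of the value and of infinite families of strategies
unnecessary. The Appendix shows that the saving does not depend on the special
features of pursuit-evasion.

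Verifying a value by building strategies one round at a time goes back to
Shapley~\cite{Shapley}. Renault~\cite{Renault} does this for games with an
informed controller. He works in an auxiliary game on beliefs and carries
concavity and continuity through the induction in order to apply Sion's
theorem. Kartik and Nayyar~\cite{KN} derive the finite-horizon recursion through
two auxiliary games, and then prove piecewise linearity in the one-sided case.
Like them, and like Buffet et al.~\cite{Buffet}, we exploit the equality of a
maximin and a minimax. Here it is needed only for one bi-affine function
describing one round.

The $\alpha$-vectors are due to Smallwood and Sondik~\cite{SS}. Giving the
uninformed player a separate guarantee for each state is a classical
idea~\cite{AM}, and a dynamic program for such vector guarantees appears
in~\cite{KLW}.

\section{Finite-horizon game}
\label{sec:game}

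Let $\calV$ be the vertex set of a finite graph, in which each vertex $x$ has a
nonempty set of neighbors $\adj(x)$. Fix a discount factor $\gamma\in[0,1)$.
The pursuer has $N$ units. From a position $s\in\calV^N$ he can reach the
positions in $\adj(s)$, obtained by moving each unit to a neighbor. We write
$x\in s$ if some unit stands on $x$. A \emph{belief} is a distribution
$b\in\Delta(\calV)$, and $b(s)$ is the probability it gives to the set of
occupied vertices.

The game $G^t\at{s,b}$ starts with the pursuer at $s_0=s$ and the evader at a
vertex $x_0$ drawn from $b$. In round $k\ge1$ they simultaneously choose
$s_k\in\adj(s_{k-1})$ and $x_k\in\adj(x_{k-1})$. A \emph{strategy} $\sigma_p$
of the pursuer gives the distribution of $s_k$ as a function of his own earlier
positions. A strategy $\sigma_e$ of the evader gives the distribution of $x_k$
as a function of the earlier positions of both players.

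Let $T$ be the least $k\ge0$ with $x_k\in s_k$. The evader pays the pursuer
$\gamma^T$ if $T$ exists and $T\le t$, and nothing otherwise. We allow
$t=\infty$. Moves made after the capture or after round $t$ do not affect the
payoff, so we let play go on forever and use the same strategies for all $t$.
We write $u^t(\sigma_p,\sigma_e,x)$ for the expected payoff when $x_0=x$, and
$u^t(\sigma_p,\sigma_e,b)=\sum_x b(x)\,u^t(\sigma_p,\sigma_e,x)$.

The pursuer may also draw one of finitely many strategies in secret and follow
it. This is an easy case of Kuhn's theorem~\cite{Kuhn}. Indeed, the probability
of a finite history is the probability $r(w)$ that he takes its walk $w$, times
a factor that does not depend on how he plays. The strategy that extends $w$ by
$s'$ with probability $r(ws')/r(w)$, and plays arbitrarily if $r(w)=0$, has the
same function $r$ as the lottery. It therefore gives the same payoffs.

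\subsection{Value functions}

\begin{definition}
If $\sup_{\sigma_p}\inf_{\sigma_e}u^t(\sigma_p,\sigma_e,b)
=\inf_{\sigma_e}\sup_{\sigma_p}u^t(\sigma_p,\sigma_e,b)$, this number is the
\emph{value} $v^t\at{s}(b)$ of $G^t\at{s,b}$. An \emph{equilibrium} is a pair of
strategies, each of which guarantees the value against every strategy of the
opponent. A function of $b$ is \emph{piecewise linear and convex} (PWLC) if it
equals $\max_{\alpha\in\Gamma}\alpha\cdot b$ for a finite set
$\Gamma\subset\mathbb{R}^{\calV}$.
\end{definition}

A \emph{polytope} is a nonempty bounded set defined by finitely many weak
linear inequalities. We use two classical facts.
\begin{itemize}
\item A polytope has finitely many vertices. They can be listed by solving
subsystems of its constraints as equations, and every linear function attains
its maximum at one of them~\cite{Schrijver}.
\item If $X,Y$ are polytopes and $M\colon X\times Y\to\mathbb{R}$ is affine in
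each argument, then $\max_X\min_Y M=\min_Y\max_X M$. This is von Neumann's
minimax theorem~\cite{vN} for the matrix of values of $M$ at pairs of vertices.
\end{itemize}

\section{Value iteration}
\label{sec:vi}

We first recall the operator of~\cite{HB}. Fix $s$ and $b$. A \emph{one-step
strategy} of the pursuer is a distribution $\pi_p$ on $\adj(s)$. A one-step
strategy $\pi_e$ of the evader consists of a distribution $\pi_e(x,\cdot)$ on
$\adj(x)$ for each $x$. If she is not caught at the start, her next position
has the distribution
\[
 b_{\pi_e}(y)=\frac{1}{1-b(s)}\sum_{x\notin s}b(x)\,\pi_e(x,y).
\]
When $b(s)=1$ this belief plays no role, and we set $b_{\pi_e}=b$. For a family
$f=(f\at{s})_{s\in\calV^N}$ of bounded functions on $\Delta(\calV)$, put
\begin{align}
 F_f(\pi_p,\pi_e)&=b(s)+\gamma\,(1-b(s))\sum_{s'\in\adj(s)}
     \pi_p(s')\,f\at{s'}(b_{\pi_e}),\label{eq:F}\\
 (Hf)\at{s}(b)&=\sup_{\pi_p}\,\inf_{\pi_e}\,F_f(\pi_p,\pi_e).\label{eq:H}
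\end{align}
For continuous $f$, the supremum and infimum are attained by compactness.

\begin{theorem}
\label{thm:finite}
Let $t$ be finite. Every game $G^t\at{s,b}$ has an equilibrium, and the
pursuer's strategy in it can be taken from a finite set that does not depend
on~$b$. Each function $v^t\at{s}$ is PWLC, and $v^t=Hv^{t-1}$ for $t\ge1$.
\end{theorem}

We construct PWLC functions $f^t$ that satisfy the recursion, and then show that
they are the values.

\subsection{Computing value functions}
\label{sec:computing}

We define finite nonempty sets $\Gamma^t\at{s}\subset[0,1]^{\calV}$ by induction.
The only element of $\Gamma^0\at{s}$ is the indicator vector of the occupied
vertices. For $t\ge1$, let $R$ be the finite set of pairs $(s',\alpha)$ with
$s'\in\adj(s)$ and $\alpha\in\Gamma^{t-1}\at{s'}$. For a lottery
$\lambda\in\Delta(R)$, write
\[
 c_\lambda(y)=\gamma\sum_{(s',\alpha)\in R}\lambda(s',\alpha)\,\alpha(y)
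 \ \in[0,1].
\]
One should read $(s',\alpha)$ as ``move to $s'$ and then secure $\alpha$'', and
$c_\lambda(y)$ as what the lottery secures against an evader who moves to $y$.
Consider the polytope
\[
 K=\bigl\{(\lambda,a)\in\Delta(R)\times[0,1]^{\calV}\ :\
 a(x)\le c_\lambda(y)\text{ for all }x\notin s,\ y\in\adj(x)\bigr\},
\]
whose definition involves no belief. Let $\Gamma^t\at{s}$ consist of the second
components $a$ of the vertices of $K$. For all $t\ge0$, put
\[
 f^t\at{s}(b)=\max_{a\in\Gamma^t\at{s}}a\cdot b .
\]

\begin{lemma}
\label{lem:chain}
Fix $t\ge1$, $s$ and $b$, and let $F=F_{f^{t-1}}$. Then
\[
 f^t\at{s}(b)=\max_{\pi_p}\min_{\pi_e}F=\min_{\pi_e}\max_{\pi_p}F .
\]
In particular, $f^t=Hf^{t-1}$.
\end{lemma}

\begin{proof}
We write one function in two ways:
\begin{align}
 M(\lambda,\pi_e)
 &=b(s)+\sum_{x\notin s}b(x)\sum_{y\in\adj(x)}\pi_e(x,y)\,c_\lambda(y)
   \label{eq:M1}\\
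 &=b(s)+\gamma\,(1-b(s))\sum_{(s',\alpha)\in R}
   \lambda(s',\alpha)\;\alpha\cdot b_{\pi_e}.\label{eq:M2}
\end{align}
For fixed $\lambda$, the minimum of~\eqref{eq:M1} over $\pi_e$ is
$b(s)+\sum_{x\notin s}b(x)\min_{y\in\adj(x)}c_\lambda(y)$. This is also the
maximum of $a\cdot b$ subject to $(\lambda,a)\in K$. The maximum over all of $K$
is attained at a vertex, so $f^t\at{s}(b)=\max_\lambda\min_{\pi_e}M$.

For fixed $\pi_p$ and $\pi_e$, the maximum of~\eqref{eq:M2} over the lotteries
$\lambda$ in which $s'$ has distribution $\pi_p$ is $F(\pi_p,\pi_e)$: it is
reached by pairing each $s'$ with a vector $\alpha$ that is best at $b_{\pi_e}$.
Hence
\begin{equation}
 \max_\lambda\min_{\pi_e}M\ \le\ \max_{\pi_p}\min_{\pi_e}F
 \ \le\ \min_{\pi_e}\max_{\pi_p}F\ =\ \min_{\pi_e}\max_\lambda M .
 \label{eq:chain}
\end{equation}
By~\eqref{eq:M1}, $M$ is affine in each argument. The minimax theorem makes the
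two ends of~\eqref{eq:chain} equal. \qed
\end{proof}

\subsection{From $\alpha$-vectors to optimal strategies}
\label{sec:strategies}

\begin{proof}[of Theorem~\ref{thm:finite}]
We prove two claims by induction on $t$, for all positions $s$.
\begin{description}
\item[(P)] For each $a\in\Gamma^t\at{s}$, the pursuer has a strategy $\sigma_p$
with $u^t(\sigma_p,\sigma_e,x)\ge a(x)$ for all $\sigma_e$ and all $x$.
\item[(E)] For each $b$, the evader has a strategy $\sigma_e$ with
$u^t(\sigma_p,\sigma_e,b)\le f^t\at{s}(b)$ for all~$\sigma_p$.
\end{description}
For $t=0$ the payoff is the indicator of $x_0\in s$, so any strategies will do.
Let $t\ge1$. If $x_0\notin s$, the payoff of a play is $\gamma$ times the
horizon-$(t-1)$ payoff of the play that starts at $(s_1,x_1)$.

\smallskip
\emph{The pursuer.} Take $\lambda$ with $(\lambda,a)\in K$. He draws
$(s',\alpha)$ from $\lambda$, moves to $s'$, and continues with the strategy
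that (P) provides for $\alpha\in\Gamma^{t-1}\at{s'}$. Fix $\sigma_e$ and $x$. If
$x\in s$, he receives $1\ge a(x)$. Otherwise, condition on his draw and on her
first move $y\in\adj(x)$. However she continues, he expects at least
$\gamma\alpha(y)$. The moves are simultaneous, so the draw is independent of
$y$. Given $y$ alone, he therefore expects at least $c_\lambda(y)\ge a(x)$.

\smallskip
\emph{The evader.} By Lemma~\ref{lem:chain} there is a $\pi_e$ with
$F(\pi_p,\pi_e)\le f^t\at{s}(b)$ for all $\pi_p$. She plays $\pi_e$, observes
$s_1=s'$, forgets $x_0$, and continues with the strategy that (E) provides for
$G^{t-1}\at{s',b_{\pi_e}}$. Fix $\sigma_p$, and let $\pi_p$ be the distribution
of its first move. Condition on $x_0\notin s$ and $s_1=s'$. Then $x_1$ has
distribution $b_{\pi_e}$, and the pursuer's continuation depends on $s'$ only.
The rest of the game is thus a play of $G^{t-1}\at{s',b_{\pi_e}}$, and he
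expects at most $\gamma f^{t-1}\at{s'}(b_{\pi_e})$. Averaging, and including the
case $x_0\in s$, gives
$u^t(\sigma_p,\sigma_e,b)\le F(\pi_p,\pi_e)\le f^t\at{s}(b)$.

\smallskip
This completes the induction. Fix one strategy as in (P) for each of the
finitely many $a\in\Gamma^t\at{s}$. Given $b$, the one whose vector maximizes
$a\cdot b$ guarantees at least $f^t\at{s}(b)$, and the strategy in (E) concedes
at most that. They form an equilibrium, and $v^t=f^t$. So $v^t\at{s}$ is PWLC,
and $v^t=Hv^{t-1}$ by Lemma~\ref{lem:chain}. \qed
\end{proof}

Listing the vertices of $K$ is therefore a finite and exact algorithm for one
step of value iteration. The proof also shows how to play optimally from its
output.

\subsection{Convergence and uniqueness}
\label{sec:convergence}

Let $\|f\|=\sup_{s,b}|f\at{s}(b)|$. The game itself supplies the fixed point
of $H$, so no fixed point theorem is needed.

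\begin{theorem}
\label{thm:infinite}
Every game $G^\infty\at{s,b}$ has a value $v^*\at{s}(b)$, and
$0\le v^*-v^t\le\gamma^{t+1}$ for all finite $t$. The operator $H$ is a
$\gamma$-contraction on bounded families, and $v^*$ is its only fixed point
among them. Moreover, $\|H^kf-v^*\|\le\gamma^k\|f-v^*\|$ for every bounded $f$
and every $k\ge0$.
\end{theorem}

\begin{proof}
A capture after round $t$ pays at most $\gamma^{t+1}$, so
\begin{equation}
 u^t\le u^\infty\le u^t+\gamma^{t+1}.\label{eq:truncate}
\end{equation}
Thus both $\sup\inf u^\infty$ and $\inf\sup u^\infty$ lie between
$v^t\at{s}(b)$ and $v^t\at{s}(b)+\gamma^{t+1}$. As $t$ is arbitrary, they are
equal, which proves the first assertion.

By~\eqref{eq:F}, $|F_f-F_g|\le\gamma\|f-g\|$ everywhere. Taking infima and
suprema preserves a uniform bound, so $\|Hf-Hg\|\le\gamma\|f-g\|$. We may
therefore let $t\to\infty$ in $v^t=Hv^{t-1}$, which gives $v^*=Hv^*$. It follows
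that $\|H^kf-v^*\|=\|H^kf-H^kv^*\|\le\gamma^k\|f-v^*\|$. If $Hf=f$, this forces
$f=v^*$. \qed
\end{proof}

\begin{remark}
By~\eqref{eq:truncate}, the equilibrium strategies of $G^t\at{s,b}$ guarantee
the value of $G^\infty\at{s,b}$ up to $\gamma^{t+1}$. They lie in a countable
product of simplices, so they have pointwise limit points as $t\to\infty$. The
payoff $u^\infty$ is continuous on this product, being a uniform limit of the
polynomials $u^t$. Every such limit point is therefore an equilibrium of
$G^\infty\at{s,b}$.
\end{remark}

\section{Conclusion}

One polytope and one use of the minimax theorem per round account for the
existence of the value, its shape, its recursion and its exact computation. The
induction is short because the two players keep track of different objects. The
pursuer keeps a vector, which he secures wherever the evader is and however she
got there. The evader keeps a belief, which she can compute because she knows
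her own strategy. The argument does not make value iteration faster, since the
sets $\Gamma^t\at{s}$ may grow very quickly. For practical algorithms we refer
to~\cite{HBP,HBKK}.

\appendix
\section*{APPENDIX}
\section{General one-sided games}

This appendix is not used above. It lists the substitutions that carry the proof
over to the model of~\cite{HBKK}, in which all sets are finite. In state $x$,
the maximizer chooses an action $i$ and the minimizer an action $j$. The stage
reward is $g(x,i,j)$, normalized to lie in $[0,1-\gamma]$. An observation $o$
and a new state $y$ are drawn with probability $P(o,y\mid x,i,j)$. The maximizer
sees only $i$ and $o$, while the minimizer sees the whole past and the current
state. Here $t$ counts the stages that are paid.

Start from $\Gamma^0=\{0\}$. Let $R$ consist of the tuples
$z=(i,(\alpha_o)_o)$ with every $\alpha_o\in\Gamma^{t-1}$, and put
\[
 c_\lambda(x,j)=\sum_{z\in R}\lambda(z)\Bigl(g(x,i,j)
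   +\gamma\sum_{o,y}P(o,y\mid x,i,j)\,\alpha_o(y)\Bigr)\ \in[0,1].
\]
Define $K$ by the constraints $a(x)\le c_\lambda(x,j)$ for all $x,j$, and let
\[
 M(\lambda,\pi_e)=\sum_{x,j}b(x)\,\pi_e(x,j)\,c_\lambda(x,j).
\]
As before, $f^t(b)=\max_\lambda\min_{\pi_e}M$. Given $i$, neither the
probability of $o$ nor the posterior $b_{i,o,\pi_e}$ of the new state depends
on $\lambda$. Choosing each $\alpha_o$ to be best at that posterior shows that
the maximum of $M$ over the lotteries in which $i$ has distribution $\pi_p$ is
\[
 F(\pi_p,\pi_e)=\mathbb{E}_{b,\pi_p,\pi_e}
   \bigl[g(x,i,j)+\gamma f^{t-1}(b_{i,o,\pi_e})\bigr].
\]
So~\eqref{eq:chain} holds unchanged.

In (P), the maximizer draws $z$, plays $i$, and on seeing $o$ continues with the
strategy for $\alpha_o$. Given $x$ and $j$, this secures $c_\lambda(x,j)$. The
lottery is a behavioral strategy by the argument of Section~\ref{sec:game},
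with $r(w)$ the average over the lottery of the product of his own action
probabilities along an action-observation history $w$. In (E), the minimizer
plays $\pi_e$, sees $i$ and $o$, and continues with the strategy for
$b_{i,o,\pi_e}$. This concedes at most $F(\pi_p,\pi_e)$. Finally,
\eqref{eq:truncate} holds with $\gamma^t$ in place of $\gamma^{t+1}$, and the
proof of Theorem~\ref{thm:infinite} applies with that one change.

\end{document}
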